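\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{The price of global stability\\ in low-rank Kalman filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Kalman filter for a state of dimension $n$ stores of the order of $n^2$ numbers. The low-rank filter of Bonnabel and Sepulchre stores far fewer, but it has exceptional initial conditions from which it fails. We show that no other design of subquadratic size can remove this defect. For large $n$, every deterministic recursive filter that stores at most $cn^2$ continuously updated real numbers, or at most $cn^2$ bits, diverges exponentially along a noise-free trajectory of some linear time-varying system. This system has a single unstable mode, the mode is observed, and all the constants involved are independent of $n$. If the one-step matrices of such systems have at most $q$ singular values above $1/2$, the least size of a globally convergent continuous filter is of order $nq$. This order is attained by a filter with covariance of the form ``scalar plus variable low rank'', whose Riccati recursion is a global strict contraction for the natural metric of the cone. The lower bound rests on Gromov's waist inequality.
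\end{abstract}

\section{Introduction}

The Kalman filter \cite{kalman} comes with an unusually strong guarantee. It is stable for every bounded, uniformly detectable linear time-varying system with nondegenerate noise, whatever its initialization, and it needs no knowledge of the future coefficients \cite{anderson-moore}. Bougerol \cite{bougerol} gave a geometric reason for this behaviour: the Riccati recursion contracts the natural metric of the cone of positive definite matrices. In exchange, the filter must carry an $n\times n$ matrix from one step to the next.

In meteorology and oceanography this is not affordable, and the covariance is replaced by a matrix of low rank \cite{pham}. In robotics its inverse is replaced by a sparse matrix \cite{thrun}. Bonnabel and Sepulchre \cite{bs} asked how much of the contraction theory survives a reduction of the rank. Their filter evolves on the manifold $\mathrm{S^+}(r,n)$ of positive semidefinite matrices of rank $r$, and they established local and eventual contraction properties for it. They also pointed out an obstacle to a global result. For $r=1$ and $n=2$ the span of the covariance moves on a circle, and a circle carries no globally convergent vector field (see \cite{bhat} for obstructions of this kind).

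Later work has made the positive side much more precise. For constant coefficients with a spectral gap, the span converges from almost every initial condition \cite{tsuzuki25}, and the rank needed for stability is the number of unstable modes \cite{tsuzuki24}. Time-varying systems are treated in \cite{bocquet,tranninger,ohki}, and a recent analysis of ensemble filters is \cite{cheng}. All these results ask that the initial covariance be suitably placed with respect to the unstable directions, or draw it at random. Majda and Tong \cite{majda-tong} obtain bounds from arbitrary initial conditions for a randomized filter, but their ensemble size must exceed the number of directions that are not damped in \emph{one} step. For non-normal dynamics this number can be far larger than the number of unstable modes \cite{farrell}.

The argument on the circle concerns one particular state space. It leaves open that a better filter of small size, with auxiliary variables, a varying rank, a sparse structure or a periodic reinitialization, could recover the guarantee of the Kalman filter when few modes are unstable. The present paper shows that this is impossible, and finds the size that is needed. We consider systems with exactly one unstable mode, which is uniformly separated from the stable ones and is seen by a single sensor. We let $q$ bound the number of singular values of the one-step matrices that exceed $1/2$, so that $q=n$ is no restriction. On each such system the rank-one filter, which stores $2n+1$ numbers, is stable from almost every initial condition. There are three results.

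First, for large $n$, every deterministic filter that stores at most $cnq$ continuously updated real numbers, or at most $cnq$ bits, fails on one of these systems (Theorem~\ref{thm:main}). Its initial state may be chosen at will, and it may be nonlinear and time-varying. Along one noise-free trajectory, its error remains comparable to the exponentially growing state. A bound $cn^2$ also holds in continuous time, and for nearest-neighbour dynamics that are hyperbolic on a time scale of $n$ steps (Theorem~\ref{thm:local}). In this worst-case sense the Riccati equation has no substitute of subquadratic size. We know of no earlier superlinear lower bound on the size of a filter that is only required to be stable.

Second, the order $nq$ is attained in discrete time. Clipping the eigenvalues in the Riccati recursion gives a filter of rank $O(q)$ above a scalar matrix, whose recursion is a \emph{global} strict contraction for the natural metric (Theorem~\ref{thm:upper}). Third, the rank of such a filter has to be allowed to drop. With a constant rank $r<n$, contraction and stability are incompatible on a family of time-invariant systems with $q=1$, whatever auxiliary variables are used (Proposition~\ref{prop:rank}).

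The use of topology to bound continuous encodings from below is classical in the theory of nonlinear widths \cite{dhm}. There the Borsuk--Ulam theorem produces two inputs with the same code. This shows that a small filter loses information once, which is harmless, because the filter can recover. To make it diverge, the loss must be renewed at every step. We achieve this by finding many inputs with the same code and in a prescribed relative position, by means of Gromov's waist inequality \cite{gromov,klartag}. The clipping in the second result is not new in itself. Raising the small eigenvalues to a floor is the spectral projection of \cite{majda-tong}, covariances of the same form are studied in \cite{blb}, and non-expansiveness of a related matrix maximum appears in \cite{stott}.

Section 2 recalls the contraction and stability properties of the Kalman filter. Section 3 introduces the class of systems and the filters of a given size. Section 4 contains the geometric tool, and Section 5 the obstruction. The contracting low-rank filter is presented in Section 6.

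\subsection{Notation}
\begin{itemize}
\item $\mathrm{P_+}(n)$ is the cone of symmetric positive definite $n\times n$ matrices, and $\preceq$ is the order of symmetric matrices.
\item $A'$ is the transpose of $A$, $\norm{A}$ its operator norm and $\norm{A}_F$ its Frobenius norm. The Euclidean norm of a vector is $|x|$, and $e_1,e_2,\dots$ are the coordinate vectors.
\item Singular values $\sigma_j$ and eigenvalues $\lambda_j$ are in decreasing order, with $\sigma_{n+1}=0$.
\item For a sequence of matrices $A_t$ and $t\geq s$, we write $A_{t,s}=A_{t-1}\cdots A_s$ and $A_{s,s}=I$.
\end{itemize}

\section{Contraction and stability of the Kalman filter}

We consider the system
\begin{equation}\label{system}
x_{t+1}=A_tx_t+w_t,\qquad y_t=C_tx_t+v_t,\qquad t=0,1,2,\dots
\end{equation}
with $x_t\in\RR^n$. In the \emph{noisy} case $x_0$ and the $w_t,v_t$ are independent standard Gaussian vectors. In the \emph{noise-free} case $w_t=0$, $v_t=0$ and $x_0$ is arbitrary. Any sequence $P_t\succeq0$ defines a filter
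\begin{equation}\label{filter}
\begin{gathered}
K_t=P_tC_t'(C_tP_tC_t'+I)^{-1},\\
\hat x_t=\bar x_t+K_t(y_t-C_t\bar x_t),\qquad \bar x_{t+1}=A_t\hat x_t .
\end{gathered}
\end{equation}
Without noise, the forecast error $x_t-\bar x_t$ is multiplied at each step by $G_t=A_t(I-K_tC_t)$. The filter is \emph{exponentially stable} if $\norm{G_{t,s}}\leq a\theta^{t-s}$ for some $a$ and some $\theta<1$. The Kalman filter uses the matrices $P_0^*=I$ and $P^*_{t+1}=\Phi_t(P_t^*)$, where
$$
\Phi_t(P)=A_t(P^{-1}+C_t'C_t)^{-1}A_t'+I .
$$
The map $\Phi_t$ preserves the order, and for every $P_t\succ0$
\begin{equation}\label{joseph}
\Phi_t(P_t)=G_tP_tG_t'+A_tK_tK_t'A_t'+I .
\end{equation}

The natural metric of $\mathrm{P_+}(n)$ gives the length $\norm{P^{-1/2}\Delta P^{-1/2}}_F$ to a tangent vector $\Delta$ at $P$. The associated distance is $d(P,Q)=\norm{\log(P^{-1/2}QP^{-1/2})}_F$. We use three standard facts \cite[Chapters 4 and 6]{bhatia}. The cone is a complete simply connected manifold of nonpositive curvature. The sets $\{aI\preceq P\preceq bI\}$ are geodesically convex. Finally,
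\begin{equation}\label{emi}
d(P,Q)\geq\norm{\log P-\log Q}_F,
\end{equation}
with equality when $P$ and $Q$ commute. The next lemma is classical \cite{bougerol,anderson-moore}.

\begin{lem}\label{lem:classical}
Suppose that $\norm{A_t}\leq\gamma$ for all $t$, and let $\Lambda>1$.
\begin{enumerate}
\item[(a)] On $\{I\preceq P\preceq\Lambda I\}$, the map $\Phi_t$ is Lipschitz for $d$ with constant $\theta=\gamma^2\Lambda/(1+\gamma^2\Lambda)$.
\item[(b)] If $I\preceq P_t\preceq\Lambda I$ for all $t$, and $P_{t+1}\succeq\Phi_t(P_t)$ for $t\geq t_0$, then \eqref{filter} is exponentially stable, with constants depending only on $\gamma,\Lambda,t_0$.
\end{enumerate}
\end{lem}
\paragraph{Proof}
The differential of $\Phi_t$ at $P_t$ is $\Delta\mapsto G_t\Delta G_t'$. By \eqref{joseph} we have $G_tP_tG_t'\preceq\Phi_t(P_t)-I\preceq\gamma^2\Lambda I$, and hence $G_tP_tG_t'\preceq\theta\,\Phi_t(P_t)$. Thus $\norm{\Phi_t(P_t)^{-1/2}G_tP_t^{1/2}}^2\leq\theta$, and the differential has norm at most $\theta$ in the natural metric. Integration along a geodesic gives (a).

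In (b), $\norm{G_t}^2\leq\gamma^2\Lambda$ for all $t$. For $t\geq t_0$ we have $G_tP_tG_t'\preceq P_{t+1}-I\preceq(1-1/\Lambda)P_{t+1}$. Therefore $\norm{G_{t,s}}^2\leq\Lambda(1-1/\Lambda)^{t-s}$ for $t\geq s\geq t_0$. \eop

\section{Filters of small size}

\subsection{Systems with one unstable mode}

The following systems seem to be the most favourable to a reduction of the rank.

\begin{defn}\label{def:class}
Let $1\leq q\leq n$ and $\kappa\geq1$. A pair $(A,C)$ is admissible if $C$ is a row vector and
$$
\norm{A}\leq\kappa,\qquad\norm{A^{-1}}\leq\kappa,\qquad\sigma_{q+1}(A)\leq1/2,\qquad|C|\leq1 .
$$
The class $\mathcal S(n,q,\kappa)$ consists of the sequences of admissible pairs for which there exist vectors $u_t,\ell_t$ of norm at most $\kappa$, and numbers $\mu_t\geq2$, such that
\begin{gather}
\ell_t'u_t=1,\qquad A_tu_t=\mu_tu_{t+1},\qquad\ell_{t+1}'A_t=\mu_t\ell_t',\label{H1}\\
|A_{t,s}x|\leq\kappa\,2^{s-t}|x|\quad\text{whenever }\ell_s'x=0\text{ and }t\geq s,\label{H2}\\
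|C_tu_t|\geq1/\kappa.\label{H3}
\end{gather}
\end{defn}

Conditions \eqref{H1} and \eqref{H2} describe an exponential dichotomy whose unstable space is the line spanned by $u_t$. Condition \eqref{H3} says that the sensor sees this line.

In discrete time and for rank one, the filter of \cite{bs} is \eqref{filter} with $P_t=\rho_tU_tU_t'$, where $U_t$ is a unit vector, $\rho_t>0$, and
\begin{equation}\label{rankone}
U_{t+1}=\frac{A_tU_t}{|A_tU_t|},\qquad\rho_{t+1}=\frac{|A_tU_t|^2\rho_t}{1+\rho_t|C_tU_t|^2}+1 .
\end{equation}
The next proposition is known in substance (see \cite{anderson-moore,tranninger}). We prove it in the form that we need.

\begin{prop}\label{prop:known}
Consider a system in $\mathcal S(n,q,\kappa)$.
\begin{enumerate}
\item[(a)] We have $P_t^*\preceq\gamma I$ for all $t$, where $\gamma\geq\kappa$ depends only on $\kappa$. In particular the Kalman filter is exponentially stable.
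\item[(b)] The filter \eqref{rankone} is exponentially stable if and only if $\ell_0'U_0\neq0$.
\end{enumerate}
\end{prop}
\paragraph{Proof}
(a) Use the gain $K_t=u_t/(C_tu_t)$, which has norm at most $\kappa^2$. Then $G_tu_t=0$, and the range of $G_t-A_t$ is spanned by $u_{t+1}$. It follows that $G_{t+1,s}=G_tA_{t,s}(I-u_s\ell_s')$, which decays exponentially by \eqref{H2}. The forecast error covariance obtained with this gain and $\bar x_0=0$ is therefore bounded in terms of $\kappa$. It dominates $P_t^*$, by optimality of the Kalman filter.

(b) The range of $G_t-A_t$ is now contained in $\RR U_{t+1}$. If $\ell_0'U_0=0$, then $\ell_t'U_t=0$ for all $t$. Hence $\ell_{t+1}'G_t=\mu_t\ell_t'$, and the filter is unstable. Otherwise
$$
A_{t,0}U_0=(\ell_0'U_0)\,\mu_0\cdots\mu_{t-1}u_t+O(2^{-t}),
$$
so that $\inf_t|\ell_t'U_t|>0$ and $\liminf_t|C_tU_t|>0$. The second inequality shows that $\rho_t$ has an upper bound $\bar\rho$. The first shows that the splitting $\RR^n=\RR U_t\oplus\ker\ell_t'$ has bounded projections. In this splitting $G_t$ is bounded and block triangular. One diagonal block is the restriction of $A_t$ to $\ker\ell_t'$, which is exponentially stable by \eqref{H2}. The other is the number $g_t=|A_tU_t|/(1+\rho_t|C_tU_t|^2)$. It satisfies $g_t^2\rho_t\leq\rho_{t+1}-1\leq(1-1/\bar\rho)\rho_{t+1}$, so it is exponentially stable too. \eop

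\subsection{General recursive filters}

We ask whether the exceptional set in (b) can be removed by changing the filter, and we allow the following changes.

\begin{defn}\label{def:filter}
A filter consists of a set $Z$ and of maps $F_t,H_t$, defined for all admissible pairs, which act from an initial state $z_0\in Z$ by
$$
\hat x_t=H_t(z_t,C_t,y_t),\qquad z_{t+1}=F_t(z_t,A_t,C_t,y_t).
$$
Let $N\geq1$ be an integer. The filter has size at most $N$ in either of two cases.
\begin{itemize}
\item Continuous filters: $Z$ is a topological space that admits a continuous injection into $\RR^N$, and each $F_t$ is continuous in $(z,A)$.
\item Digital filters: $Z$ has at most $2^N$ elements, and the $F_t$ are arbitrary.
\end{itemize}
\end{defn}

The state $z_t$ contains everything that is kept between two steps, including the forecast. The computation within a step is unrestricted, and so are the maps $H_t$. The dependence on $t$ allows any prescribed schedule of restarts or perturbations. Some assumption such as continuity is necessary, because one real number can encode a whole matrix. Algorithms with discontinuous steps, such as pivoting or truncated singular value decompositions, are digital filters once they are run in finite precision. The Kalman filter has size at most $n(n+3)/2$, and the filter \eqref{rankone} has size at most $2n+1$.

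\section{The geometry of the inputs that a filter confuses}

A filter cannot distinguish two matrices that lead to the same next state. This section shows that one such set of matrices is large, in a sense suited to our purpose. We rely on two published results, in which $\nu_D$ is the standard Gaussian measure on $\RR^D$.

\begin{itemize}
\item \emph{Gromov's waist inequality} (\cite{gromov}; see \cite{klartag} for a detailed proof). Let $1\leq N\leq D$ and let $f:\RR^D\to\RR^N$ be continuous. Then $f$ has a fibre $Y=f^{-1}(z)$ such that, for all $s>0$,
$$
\nu_D\{g:\dist(g,Y)\leq s\}\geq\nu_N\{g:|g|\leq s\}.
$$
\item \emph{Maurey's inequality} \cite{maurey}. Every closed set $Y\subset\RR^D$ of positive measure satisfies $\int e^{\dist(g,Y)^2/4}\,d\nu_D(g)\leq1/\nu_D(Y)$.
\end{itemize}

Call a map \emph{$N$-small} if it is continuous with values in $\RR^N$, or if it takes at most $2^N$ values. If $N\leq D$, every $N$-small map on $\RR^D$ has a nonempty fibre $Y$ with
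\begin{equation}\label{waist}
\int\dist(g,Y)^2\,d\nu_D(g)\leq3N .
\end{equation}
Indeed, in the first case Gromov's inequality gives the bound $N$. In the second case the closure of some fibre has measure at least $2^{-N}$, and the inequalities of Maurey and Jensen give the bound $4N\log2$.

We also use two standard facts on Gaussian variables of variance $1/h$ \cite{davidson}. If $\varphi$ is a $1$-Lipschitz function of independent $\mathcal N(0,1/h)$ variables, then
\begin{equation}\label{conc}
\PP(\varphi\geq\EE\varphi+s)\leq e^{-hs^2/2}.
\end{equation}
An $a\times b$ matrix with such entries has expected norm at most $(\sqrt a+\sqrt b)/\sqrt h$.

For $M\in\RR^{h\times m}$ and $0\leq s<h$, let $M^{[s]}$ be the matrix that keeps the entries $M_{kl}$ with $k-l\in\{0,\dots,s\}$ modulo $h$, and has zeros elsewhere. Thus $M^{[h-1]}=M$. We work in the compact convex set
$$
\mathcal B=\{M\in\RR^{h\times m}:\ \norm{M^{[s]}}\leq2\ \text{ for }0\leq s<h\}.
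$$
Only the bound $\norm M\leq2$ matters before Section~\ref{sec:local}.

\begin{lem}\label{lem:fibre}
Let $1\leq m\leq h/1000$ and $N\leq hm/48$, and let $F$ be an $N$-small map on $\mathcal B$. There exist a value $z$ and an index $i\in\{1,\dots,m\}$ with the following property. For every subspace $V\subset\RR^h$ of dimension at most $m$, there are matrices $M_1,\dots,M_m\in F^{-1}(z)$ and a matrix $R\in\RR^{m\times h}$ with $R'\in\mathcal B$, such that
\begin{gather}
e_j'RM_je_i\geq\tfrac12,\qquad\norm{(I-e_je_j')RM_j}\leq10\sqrt{m/h}\qquad(1\leq j\leq m),\label{key1}\\
|Rv|\leq5\sqrt{m/h}\;|v|\qquad(v\in V).\label{key2}
\end{gather}
\end{lem}

In words, the same matrix $R$ turns each of the $m$ confused matrices into a matrix close to rank one, and the $j$th product passes coordinate $i$ on to coordinate $j$.

\paragraph{Proof}
Let $\Gamma$ be an $h\times m$ matrix with independent $\mathcal N(0,1/h)$ entries, and let $g_1,\dots,g_m$ be its columns. By Jensen's inequality $\EE\norm{\Gamma^{[s]}}\leq\EE\norm\Gamma\leq1.1$. Since $h\geq1000$, \eqref{conc} gives
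$$
\PP(\Gamma\notin\mathcal B)\leq he^{-0.4h}\leq10^{-5}.
$$

\emph{Choice of $z$ and $i$.} Distances and inner products of matrices refer to the Frobenius norm. Let $\pi$ be the nearest point projection onto $\mathcal B$, which is $1$-Lipschitz. After scaling, \eqref{waist} provides a fibre $Y=(F\circ\pi)^{-1}(z)$ with $\EE\dist(\Gamma,Y)^2\leq3N/h\leq m/16$. The set $\mathcal M=\pi(Y)$ is contained in $F^{-1}(z)$, and
$$
\EE\dist(\pi(\Gamma),\mathcal M)^2\leq m/16 .
$$
For $g\in\RR^h$ put $\omega_i(g)=\sup_{M\in\mathcal M}g'Me_i$. Then
$$
\sum_{i=1}^m\omega_i(g_i)\geq\sup_{M\in\mathcal M}\langle\Gamma,M\rangle\geq\langle\Gamma,\pi(\Gamma)\rangle-\norm\Gamma_F\dist(\pi(\Gamma),\mathcal M).
$$
The first term on the right is nonnegative because $0\in\mathcal B$, and it equals $\norm\Gamma_F^2$ when $\Gamma\in\mathcal B$. We have $\EE\norm\Gamma_F^2=m$ and $\EE\norm\Gamma_F^4\leq3m^2$. By the Cauchy--Schwarz inequality, the first term has expectation at least $m-m\sqrt{3\cdot10^{-5}}\geq0.99m$, and the subtracted term has expectation at most $m/4$. The $g_i$ have the same law, so some index $i$ satisfies
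$$
\EE\,\omega_i(g_1)\geq0.74 .
$$

\emph{Choice of $R$ and $M_j$.} Fix a dense sequence in $\mathcal M$. For $g\in\RR^h$, let $M(g)$ be its first term $M$ with $g'Me_i>1/2$. Such a term exists when $\omega_i(g)>1/2$, and otherwise we let $M(g)$ be the first term of the sequence. Set
$$
R=\Gamma',\qquad M_j=M(g_j).
$$
The function $\omega_i$ is $2$-Lipschitz. By \eqref{conc}, the first inequality in \eqref{key1} fails for some $j$ with probability at most $me^{-0.0072h}\leq0.06$.

Now take a matrix with at most $m$ independent $\mathcal N(0,I/h)$ rows, and restrict it to a fixed subspace of dimension at most $m$. The norm of the restriction has mean at most $2\sqrt{m/h}$, so it exceeds $5\sqrt{m/h}$ with probability at most $e^{-9m/2}$. We apply this to $R$ and $V$. We also apply it, conditionally on $g_j$, to the rows $g_k'$ with $k\neq j$ and to the range of $M_j$. This is legitimate because $M_j$ depends only on $g_j$. Since $\norm{M_j}\leq2$, the remaining inequalities in \eqref{key1} and \eqref{key2} all hold outside an event of probability $(m+1)e^{-9m/2}\leq0.03$.

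The three failure probabilities add up to less than one, so some realization of $\Gamma$ has all the required properties. \eop

\section{The obstruction to global stability}

\subsection{Main result}

\begin{thm}\label{thm:main}
There are absolute constants $c>0$, $\kappa_0$ and $n_0$ with the following property. Let $n\geq n_0$, $1\leq q\leq n$ and $\kappa\geq\kappa_0$. Consider any filter of size at most $N\leq cnq$, continuous or digital, and any initial state $z_0$. There exist a system in $\mathcal S(n,q,\kappa)$ and a noise-free trajectory with $|x_0|\leq2$ such that
\begin{equation}\label{diverge}
|x_t-\hat x_t|\geq\frac{|x_t|}{36}\qquad\text{and}\qquad|x_t|\geq\frac{3^t}{18}\qquad\text{for all }t\geq1 .
\end{equation}
If the estimates are affine functions of the measurements, then the same system satisfies $\EE|x_t-\hat x_t|^2\geq c\,9^t$ for $t\geq1$ in the noisy case.
\end{thm}

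The system will amplify $m$ directions at each step, of which only one survives. The filter has too little memory to record where all of them are sent, and the sensor identifies the survivor one step too late. We first give a criterion for such a system to have a single unstable mode.

\begin{lem}\label{lem:cone}
Let $T_t=f_{t+1}\phi_t'+E_t$, where
$$
|f_t|=1,\qquad|\phi_t|\leq32,\qquad\phi_t'f_t\geq4,\qquad\norm{E_t}\leq1/64,
$$
and let $|u_0-f_0|\leq1/64$. Then the sequence $T_t$ satisfies \eqref{H1} and \eqref{H2} with $\kappa=27$, with the given $u_0$, and with $|u_t-f_t|\leq1/64$, $|\ell_t|\leq13$ and $3\leq\mu_t\leq33$.
\end{lem}
\paragraph{Proof}
Suppose that $|u_t-f_t|\leq1/64$. Then $\mu_t=\phi_t'u_t$ lies in $[3,33]$, and
$$
u_{t+1}=T_tu_t/\mu_t=f_{t+1}+E_tu_t/\mu_t
$$
is within $1/64$ of $f_{t+1}$. This defines all the $u_t$ and $\mu_t$. Put $D_t=E_t(I-u_t\phi_t'/\mu_t)$. Then
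$$
T_t=u_{t+1}\phi_t'+D_t,\qquad D_tu_t=0,\qquad\norm{D_t}\leq1/2 .
$$
Define
$$
\ell_s'=\sum_{k\geq s}\frac{\phi_k'D_{k,s}}{\mu_s\cdots\mu_k}.
$$
We have $|\ell_s|\leq13$, $\ell_s'u_s=1$ and $\ell_{s+1}'T_s=\phi_s'+\ell_{s+1}'D_s=\mu_s\ell_s'$. This proves \eqref{H1}. By induction on $t$, the vector $T_{t,s}\xi-D_{t,s}\xi$ is a multiple of $u_t$. If $\ell_s'\xi=0$, then $\ell_t'T_{t,s}\xi=0$, and so $T_{t,s}\xi=(I-u_t\ell_t')D_{t,s}\xi$. This proves \eqref{H2}. \eop

\paragraph{Proof of Theorem~\ref{thm:main}}
Set
$$
\eps=10^{-8},\qquad n_0=2/\eps,\qquad h=\lfloor n/2\rfloor,\qquad m=\min(q,\lfloor\eps h\rfloor).
$$
Then $m\geq1$. If the absolute constant $c$ is small enough, we have $cq\leq m$ and $cnq\leq hm/48$, so that Lemma~\ref{lem:fibre} applies.

\emph{Step 1: the matrices.} Write $x=(a,b)\in\RR^h\times\RR^{n-h}$. We identify $\RR^m$ with the first $m$ coordinates of $\RR^{n-h}$, and extend matrices by zero accordingly. For $R',M\in\mathcal B$, let $A(R,M)$ be the map $(a,b)\mapsto(a^+,b^+)$ given by
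\begin{equation}\label{step}
b^+=\eps b+8Ra,\qquad a^+=\eps a+Mb^+ .
\end{equation}
It is the composition of the four operations
\begin{equation}\label{four}
b\leftarrow\eps b,\qquad b\leftarrow b+8Ra,\qquad a\leftarrow\eps a,\qquad a\leftarrow a+Mb .
\end{equation}
Hence $A(R,M)$ and its inverse are bounded by an absolute constant. It lies within $3\eps$ of the map obtained for $\eps=0$, which has rank at most $m\leq q$. Thus $\sigma_{q+1}(A(R,M))\leq1/2$. Note that $b^+$ does not depend on $M$. We will take $A_t=A(R_t,M_t)$.

\emph{Step 2: the construction.} At the start of stage $t$ we hold a matrix $R_t$, a sensor $C_t$, and $m$ scenarios. A scenario specifies $x_0$ and the pairs $(A_s,C_s)$ for $s<t$. We maintain the property that the filter state $z_t$ and the measurement $y_t$ are the same in all $m$ scenarios.

For $t=0$ take $R_0=(I_m\ \ 0)$ and $C_0=(0,e_1')$, and let $x_0=(e_j/8,e_1)$ in scenario $j$. Then $y_0=1$ in every scenario.

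At stage $t$, the map
$$
M\mapsto F_t\big(z_t,A(R_t,M),C_t,y_t\big),\qquad M\in\mathcal B,
$$
is the same in all scenarios. It is $N$-small, after composition with the injection into $\RR^N$ in the continuous case. Lemma~\ref{lem:fibre} gives a value $z_{t+1}$ and an index $i_t$. We keep scenario $i_t$ for good, and discard the others. This fixes $x_t$, and therefore $b_{t+1}$. We set
$$
C_{t+1}=(0,e_{i_t}'),
$$
which fixes $y_{t+1}=e_{i_t}'b_{t+1}$ and also $\hat x_{t+1}=H_{t+1}(z_{t+1},C_{t+1},y_{t+1})$.

Write $\hat x_{t+1}=(\hat a_{t+1},\hat b_{t+1})$, and apply the conclusion of Lemma~\ref{lem:fibre} with $V=\RR\hat a_{t+1}$. We call $R_{t+1}$ the matrix $R$ that it provides. The new scenario $j$ continues the scenario that we kept, with $M_t$ equal to the $j$th matrix provided by the lemma. All the new scenarios lead to the same $z_{t+1}$ and $y_{t+1}$, so stage $t+1$ can begin.

The vector $x_0$ is fixed at stage $0$, and $M_t$ is fixed at stage $t+1$. The construction thus defines one infinite system and one trajectory, along which the filter takes the states $z_t$ and produces the estimates $\hat x_t$ found above. For every $t\geq0$, with $j=i_{t+1}$,
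\begin{equation}\label{built}
\begin{gathered}
e_j'R_{t+1}M_te_{i_t}\geq\tfrac12,\qquad\norm{(I-e_je_j')R_{t+1}M_t}\leq10\sqrt\eps,\\
|R_{t+1}\hat a_{t+1}|\leq5\sqrt\eps\,|\hat a_{t+1}| .
\end{gathered}
\end{equation}

\emph{Step 3: the system belongs to the class.} Consider the change of variables
$$
J_t(a,b)=(\sqrt\eps\,a,\ \eps b+8R_ta).
$$
We have $\norm{J_t}\leq17$, and $\norm{J_t^{-1}}$ is bounded by an absolute constant. By \eqref{step}, the matrix $T_t=J_{t+1}A_tJ_t^{-1}$ acts as
$$
T_t(\alpha,\beta)=\big(\eps\alpha+\sqrt\eps\,M_t\beta,\ \ \eps\beta+8\sqrt\eps\,R_{t+1}\alpha+8R_{t+1}M_t\beta\big).
$$
Put $f_t=(0,e_{i_t})$ and $\phi_t=(0,\,8M_t'R_{t+1}'e_{i_{t+1}})$. By \eqref{built} we have $|\phi_t|\leq32$, $\phi_t'f_t\geq4$ and
$$
\norm{T_t-f_{t+1}\phi_t'}\leq\eps+16\sqrt\eps+80\sqrt\eps\leq1/64 .
$$
Let $\xi_t=J_tx_t=(\sqrt\eps\,a_t,b_{t+1})$. Then $|\xi_0-f_0|\leq\sqrt\eps/8+\eps\leq1/64$. We apply Lemma~\ref{lem:cone} with $u_0=\xi_0$, and obtain
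$$
\xi_t=\mu_0\cdots\mu_{t-1}u_t .
$$
The vectors $J_t^{-1}u_t$ and $J_t'\ell_t$ then satisfy \eqref{H1} and \eqref{H2} for the sequence $A_t$, with an absolute constant. Moreover $y_0=1$ and $y_{t+1}=f_t'\xi_t$, so
$$
C_0J_0^{-1}u_0=1,\qquad C_{t+1}J_{t+1}^{-1}u_{t+1}=f_t'u_t/\mu_t\geq1/34 .
$$
This is \eqref{H3}. The system lies in $\mathcal S(n,q,\kappa_0)$ for an absolute constant $\kappa_0$.

\emph{Step 4: the error.} Let $t\geq1$. First, $|x_t|\geq|\xi_t|/17\geq3^t/18$. Next, if $\xi_{t-1}=(\alpha,\beta)$, then $x_t=(\sqrt\eps\,\alpha+M_{t-1}\beta,\ \beta)$. Hence $|x_t|\leq4|\xi_{t-1}|\leq2|\xi_t|$. On the other hand, the last inequality in \eqref{built} gives
$$
|J_t\hat x_t|\leq(\sqrt\eps+\eps+40\sqrt\eps)\,|\hat x_t|\leq|\hat x_t|/64 .
$$
Therefore
$$
\tfrac12|x_t|\leq|J_tx_t|\leq17\,|x_t-\hat x_t|+\tfrac1{64}\big(|x_t|+|x_t-\hat x_t|\big),
$$
and \eqref{diverge} follows.

Finally, suppose that $\hat x_t$ is affine in the measurements. For the system just built, the error has the form $W_tx_0+\zeta_t$ plus a linear function of the noises, with $W_t$ and $\zeta_t$ deterministic. In the noisy case its mean square is at least $\norm{W_t}_F^2+|\zeta_t|^2$. This is at least $|W_tx+\zeta_t|^2/5$ for every $|x|\leq2$. We take for $x$ the initial state in \eqref{diverge}, and decrease $c$ if necessary. \eop

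\begin{rem}
Suppose that a filter of size at most $cnq$ forgets its initial state, in the sense that the estimates issued from any two initial states approach each other. On the system of Theorem~\ref{thm:main} it then diverges from \emph{every} initial state. Below the size $cnq$, forgetting and convergence cannot both hold on the whole class, whatever the state space and the metric.
\end{rem}

\begin{rem}
One system defeats any $k$ prescribed initial states at once, provided that $k\leq cq$ and $kN\leq cnq$. To see this, run $k$ copies of the filter as one filter of size $kN$, and let $V$ in Step~2 be spanned by the $k$ vectors $\hat a_{t+1}$. For $q=n$ and the filter \eqref{rankone} the order of $k$ is optimal, since by Proposition~\ref{prop:known} one of the $n$ choices $U_0=e_1,\dots,e_n$ always succeeds.
\end{rem}

\subsection{Nearest-neighbour and continuous-time systems}\label{sec:local}

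The matrices \eqref{step} are dense. The obstruction does not depend on this, nor on the use of discrete time. In case (a) below the filter receives only $O(n)$ numbers per step.

\begin{thm}\label{thm:local}
Let $n\geq n_0$ be even and $N\leq cn^2$. Consider either of the following settings.
\begin{enumerate}
\item[(a)] The state consists of two scalar fields on a ring of $n/2$ sites. Each one-step matrix has at most two nonzero entries per row and couples only equal or neighbouring sites. One coordinate is measured once per period of $n+2$ steps. The filter is defined for such matrices and has size at most $N$.
\item[(b)] The system is $\dot x=A(\tau)x$, $y=C(\tau)x$, with one sensor and with piecewise constant coefficients bounded by an absolute constant. The filter is $\dot z=f(\tau,z,A,C,y)$, $\hat x=H(\tau,z)$, on a submanifold of $\RR^N$, where $f$ is locally Lipschitz and solutions exist for all positive times. A period has length $5$.
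\end{enumerate}
For every filter and every initial state of the filter, there exist a system of the given type and a noise-free trajectory whose samples, taken once per period, satisfy \eqref{diverge}. The sampled system belongs to $\mathcal S(n,n,\kappa_0)$. The transition matrices within a period, and their inverses, are bounded by an absolute constant.
\end{thm}
\paragraph{Proof}
The proof of Theorem~\ref{thm:main} uses $F_t$ only as a function of $(z,R,M,C,y)$, and in the continuous case only its continuity in $M$. It is therefore enough to carry out a measurement and the operations \eqref{four} within one period, with coefficients that depend continuously on $M$. The given filter, looked at once per period, is then a filter to which that proof applies with $q=n$.

(a) Place $a_k$ and $b_k$ at site $k$ of a ring with $h=n/2$ sites. The measurement is made at the first step of the period, and $C=0$ at the other steps. Each multiplication by $\eps$ takes one step. The operation $a\leftarrow a+Mb$ takes $h$ steps, numbered $s=0,\dots,h-1$. At step $s$ the component $b_l$ sits at site $k=l+s$ modulo $h$. We add $M_{kl}b_l$ to $a_k$, and move the whole field $b$ forward by one site. After $h$ steps $b$ is back in place, and $Mb$ has been added to $a$. The operation $b\leftarrow b+8Ra$ is done in the same way, by adding $8R_{lk}a_k$ to $b_l$. A period thus has $2h+2=n+2$ steps.

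During these two operations, each partial product is a permutation times a shear by $M^{[s]}$ or by the transpose of $8(R')^{[s]}$. By the definition of $\mathcal B$, these products and their inverses are bounded by an absolute constant.

(b) Divide the period into five unit intervals. On the first, $A=0$ and the sensor is $C_t$, and the sample is taken at its end. On the other four, $C=0$ and $A$ is successively
$$
\begin{pmatrix}0&0\\0&(\log\eps)I\end{pmatrix},\quad
\begin{pmatrix}0&0\\8R&0\end{pmatrix},\quad
\begin{pmatrix}(\log\eps)I&0\\0&0\end{pmatrix},\quad
\begin{pmatrix}0&M\\0&0\end{pmatrix}.
$$
The exponentials of these matrices are the operations \eqref{four}. The state of the filter at the end of the period is continuous in $M$, by continuous dependence of solutions on parameters. \eop

\section{A globally contracting low-rank filter}

\subsection{The clipped Riccati recursion}

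We now show that the order $nq$ is sufficient, and that at this size the contraction property of the Kalman filter is retained globally. Fix $q$ and $\gamma\geq1$. Let
$$
\psi(\lambda)=\min\big(\max(\lambda,2),\,4\gamma\big),
$$
and let $\psi$ act on symmetric matrices through their eigenvalues. We use the filter \eqref{filter} with
\begin{equation}\label{clipped}
P_{t+1}=\psi\big(\Phi_t(P_t)\big).
\end{equation}
The state space of this recursion is the compact set
$$
X=\big\{P\succeq2I:\ \lambda_{jq+1}(P)\leq\max(2,\,2^{2-j}\gamma)\ \text{ for all }j\geq0\text{ with }jq<n\big\}.
$$
Every element of $X$ has the form
$$
P=2I+L,\qquad L\succeq0,\qquad\operatorname{rank}L\leq r=q\lceil\log_2(2\gamma)\rceil .
$$
Unlike $\mathrm{S^+}(r,n)$ for $r<n$, the set $X$ is contractible, because it is star-shaped about $2I$. The next theorem allows any number of sensors and assumes no dichotomy.

\begin{thm}\label{thm:upper}
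Suppose that $\norm{A_t}\leq\gamma$ and $\sigma_{q+1}(A_t)\leq1/2$ for all $t$.
\begin{enumerate}
\item[(a)] The recursion \eqref{clipped} maps $X$ into itself, and any two of its solutions in $X$ satisfy
$$
d(P_{t+1},\tilde P_{t+1})\leq\frac{4\gamma^3}{1+4\gamma^3}\;d(P_t,\tilde P_t).
$$
\item[(b)] Suppose also that $P_t^*\preceq\gamma I$ for all $t$. Then the filter is exponentially stable for every $P_0\in X$, with constants depending only on $\gamma$. In the noisy case, the second moment matrix $\Sigma_t$ of its forecast error satisfies $\Sigma_t\preceq(2+o(1))P_t^*$ as $t\to\infty$.
\end{enumerate}
\end{thm}
\paragraph{Proof}
(a) Let $P\in X$ and $j\geq1$. We have $\Phi_t(P)\preceq A_tPA_t'+I$. Weyl's inequality $\sigma_{k+l-1}(AB)\leq\sigma_k(A)\sigma_l(B)$, applied to $A_tP^{1/2}$, gives
$$
\lambda_{jq+1}(\Phi_t(P))\leq\tfrac14\lambda_{(j-1)q+1}(P)+1\leq\max\big(2,\tfrac12\lambda_{(j-1)q+1}(P)\big).
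$$
The right side is at most $\max(2,2^{2-j}\gamma)$, and $\psi$ preserves this bound. The bound for $j=0$ and the lower bound $2I$ are enforced by $\psi$. Hence $X$ is invariant.

Let $\mathcal C=\{2I\preceq Q\preceq4\gamma I\}$. For $P\in\mathrm{P_+}(n)$ and $Q\in\mathcal C$, \eqref{emi} and the Hoffman--Wielandt inequality give
$$
d(P,Q)^2\geq\sum_k\log^2\frac{\lambda_k(P)}{\lambda_k(Q)}\geq\sum_k\log^2\frac{\lambda_k(P)}{\psi(\lambda_k(P))}=d(P,\psi(P))^2 .
$$
So $\psi$ is the nearest point projection onto $\mathcal C$ for the natural metric. In a complete simply connected manifold of nonpositive curvature, the projection onto a closed convex set does not increase distances \cite[Proposition II.2.4]{bridson}. The estimate now follows from Lemma~\ref{lem:classical}(a) with $\Lambda=4\gamma$.

(b) Let $\eta_t=2+(4\gamma-2)(1-1/\gamma)^t$. We show by induction that $P_t\preceq\eta_tP_t^*$. This holds for $t=0$. The definition of $\Phi_t$ gives $\Phi_t(\eta P)-I\preceq\eta(\Phi_t(P)-I)$ for $\eta\geq1$. Moreover $\psi(\lambda)\leq\lambda+1$ for $\lambda\geq1$. Since $I\succeq P_{t+1}^*/\gamma$, we obtain
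$$
P_{t+1}\preceq\Phi_t(P_t)+I\preceq\eta_tP_{t+1}^*-(\eta_t-2)I\preceq\eta_{t+1}P_{t+1}^* .
$$
There is a time $t_0$, depending only on $\gamma$, after which $\eta_t\leq4$. For $t\geq t_0$ the same inequalities show that $\Phi_t(P_t)\preceq4\gamma I$. The upper clipping is then inactive, and $P_{t+1}\succeq\Phi_t(P_t)$. Lemma~\ref{lem:classical}(b) gives exponential stability.

Finally, $\Sigma_{t+1}=G_t\Sigma_tG_t'+A_tK_tK_t'A_t'+I$. By \eqref{joseph}, $\Sigma_{t+1}-P_{t+1}\preceq G_t(\Sigma_t-P_t)G_t'$ for $t\geq t_0$. Hence $\Sigma_t\preceq P_t+o(1)I$. The claim follows from $\eta_t\to2$ and $P_t^*\succeq I$. \eop

Say that a filter is \emph{globally convergent} on a class of systems if $x_t-\hat x_t\to0$ for every system in the class, every noise-free trajectory, and every initial state of the filter.

\begin{cor}
Let $\kappa\geq\kappa_0$, $n\geq n_0$ and $1\leq q\leq n$. The least size of a continuous filter that is globally convergent on $\mathcal S(n,q,\kappa)$ lies between $cnq$ and $c_\kappa nq$, where $c_\kappa$ depends only on $\kappa$.
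\end{cor}
\paragraph{Proof}
The lower bound is Theorem~\ref{thm:main}. For the upper bound, apply Theorem~\ref{thm:upper} with the constant $\gamma$ of Proposition~\ref{prop:known}. The update of $(P_t,\bar x_t)\in X\times\RR^n$ is continuous, and $x_t-\hat x_t=A_t^{-1}(x_{t+1}-\bar x_{t+1})$ tends to zero. The set $X$ is compact and semialgebraic, of dimension at most $nr$, so it embeds in $\RR^{2nr+1}$. The filter therefore has size at most $2nr+n+1$. \eop

\subsection{A counter-example for constant rank}

The rank of $P_t-2I$ in \eqref{clipped} varies with the data. This cannot be avoided. Fix $\rho\geq0$, and consider the time-invariant systems
$$
A=\tfrac12I+(1+\rho)W,\qquad C=I,\qquad W\in\mathcal W=\{vv':|v|\leq1\}.
$$
They satisfy all the assumptions of Theorem~\ref{thm:upper} with $q=1$ and $\gamma=1+(3/2+\rho)^2$. In the next statement the recursion may carry arbitrary auxiliary variables.

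\begin{prop}\label{prop:rank}
Let $1\leq r<n$ and let $Z$ be a nonempty complete metric space. Let $F:Z\times\mathcal W\to Z$ and $L:Z\to\mathrm{S^+}(r,n)$ be continuous, and suppose that the maps $F(\cdot,W)$ are strict contractions with a common ratio. Then for some $W\in\mathcal W$ the filter \eqref{filter} with $P_t=\rho I+L(z)$, where $z$ is the fixed point of $F(\cdot,W)$, is unstable.
\end{prop}
\paragraph{Proof}
The fixed point $z(W)$ is continuous in $W$. The ranges of the matrices $L(z(W))$ thus form a vector bundle of rank $r$ over $\mathcal W$. This base is compact and contractible, so the bundle has a continuous frame $U(W)\in\RR^{n\times r}$. The map $v\mapsto U(vv')'v$, from the unit sphere of $\RR^n$ to $\RR^r$, is continuous and odd. By the Borsuk--Ulam theorem it vanishes at some $v$. For $W=vv'$ we then have $P_tv=\rho v$. Hence $v$ is an eigenvector of $G_t=A(I+P_t)^{-1}$, with eigenvalue $(3/2+\rho)/(1+\rho)>1$. \eop

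\section{Conclusion}

The topological obstruction noticed in \cite{bs} is not specific to the manifold of matrices of fixed rank. For time-varying systems with one observed unstable mode, almost global stability is available at size $2n+1$, whereas a continuous filter needs a size of order $nq$ to be globally stable. At that size the contraction property of the Riccati recursion can be kept. We end with some comments and questions.
\begin{itemize}
\item Two different counts govern the rank. The number of unstable modes is relevant for a generic initialization. The number of directions that escape damping in one step is relevant for a guarantee without exceptions.
\item Theorems~\ref{thm:main} and~\ref{thm:local} are worst-case statements, in which the system depends on the filter and on its initial state. They do not apply to a filter whose random choices are independent of the system, as Proposition~\ref{prop:known} shows.
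\item A comparison between low-rank and sparse filters was proposed in \cite{bs}. As far as global stability is concerned, Theorem~\ref{thm:local} shows that neither approach can reach a subquadratic size, even when the dynamics are local.
\item The constants have not been optimized, and those given by the proof are poor. For $q=n$, it would be interesting to know which fraction of the size $n(n+3)/2$ of the Kalman filter is necessary as $\kappa\to\infty$.
\item Only storage has been studied here. The recursion \eqref{clipped} requires the leading eigenvectors of $\Phi_t(P_t)$, and so it uses products with $A_t'$ as well as with $A_t$. Its practical cost remains to be assessed.
\end{itemize}

\end{document}
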